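\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title[The price of ignoring the order]{Drift estimation for ergodic diffusions: the price of ignoring the order of the observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The smooth and match estimator of a drift parameter does not change when the observations are shuffled. We ask how much information shuffling destroys. For a reversible diffusion sampled at a fixed interval $\Delta$, we show that the unordered sample is locally asymptotically normal and identify its information $J$. We then prove that the Fisher information $I$ of the ordered sample satisfies $J\le I\le\frac32(1+4\kappa\Delta)J$, where $\kappa\ge0$ is an upper bound on the derivative of the drift. Thus for a log-concave invariant density at least two thirds of the information survives, in every dimension, for every parametrisation and at every sampling interval. Two thirds cannot be replaced by $0.802$, and the linear growth in $\kappa\Delta$ is optimal. For scalar models in which the parameter derivative of the drift has no zeroes, we construct nonnegative weights that bring the variance of the smooth and match estimator within six per cent of $1/J$.
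\end{abstract}

\maketitle

\section{Introduction}\label{intro}

The likelihood of a discretely observed diffusion is seldom explicit, whereas its invariant density often is. Many practical estimators therefore use the latter alone. To describe them, let $W$ be a $d$-dimensional Brownian motion and let $X$ be the stationary solution of
\begin{equation}\label{sde}
dX_t=\mu(X_t;\theta)dt+dW_t,\qquad \mu(\cdot;\theta)=\tfrac12\nabla\log\pi(\cdot;\theta).
\end{equation}
Here $\pi(\cdot;\theta)$ is the invariant density and $\theta$ ranges over an open interval $\Theta$. The true value $\theta_0$ is to be estimated from $Z_j=X_{j\Delta}$, $j=0,\dots,n$, with $\Delta>0$ fixed.

For $d=1$, \citet{gs} proposed the smooth and match estimator, which minimises
\begin{equation}\label{sm}
\int_\rr\left(\mu(x;\theta)\hat\pi(x)-\tfrac12\hat\pi'(x)\right)^2w(x)dx.
\end{equation}
In this expression $\hat\pi$ is a kernel density estimator and $w\ge0$ is a weight function. They proved asymptotic normality and left the choice of $w$ open. To recover efficiency they suggested a Newton-Raphson step based on the likelihood.

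The criterion \eqref{sm} is a symmetric function of $Z_0,\dots,Z_n$ for every kernel, bandwidth and weight. The Newton-Raphson step thus has access to something that no tuning of \eqref{sm} can supply, namely the order in which the observations arrived. \emph{How much is this order worth?} One expects it to be worth little when $\Delta$ is large, because the observations are then nearly independent. It is also worth little when $\Delta$ is small: up to boundary terms, the likelihood of a continuous record depends only on its occupation measure. Neither argument covers intermediate $\Delta$, and neither is uniform over models.

The closest earlier work concerns estimating functions of the form $\sum_jf(Z_j;\theta)$, see \citet{hs}, \citet{chls} and \citet{kessler}. \citet{jacobsen} studied their efficiency as $\Delta\to0$. For the mean reversion parameter of the Ornstein-Uhlenbeck process, \citet{kessler} found by explicit calculation that the best such function is nearly efficient at every $\Delta$. \citet{ksw} determined the information bound for a Markov chain with a parametric marginal law and an unspecified transition law. For reversible chains their bound is our $J$, so that both this quantity and the associated estimating function are known. In their experiment, however, the order is observed, and the bound applies to estimators that are regular under perturbations of the transition law. It does not settle what an arbitrary symmetric statistic can extract when the transition law is specified by \eqref{sde}. Inference conditional on the unordered sample, which uses the complementary part of the data, is considered in \citet{sei}.

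We answer the question in two parts. First we show that $J$ is exactly the information in the unordered sample. Then we compare $J$ with the full Fisher information $I$. The worst value of $I/J$ over all models with $\nabla\mu\le\kappa$ turns out to be of order $1+\kappa\Delta$, and for $\kappa=0$ it lies between $1.247$ and $1.5$. We know of no earlier published bound on $I/J$ that is uniform over a nonparametric class of drifts, even for $d=1$.

The paper is organised as follows. Section \ref{assumptions} lists the assumptions and Section \ref{remarks} comments on them. Sections \ref{unordered} and \ref{comparison} state the main results. Section \ref{weight} returns to the weight in \eqref{sm}. The theorems are proved in Section \ref{proofs}, with the help of lemmas collected in Appendix \ref{appendix}.

A dot on $\mu$ denotes differentiation with respect to $\theta$, and an omitted parameter equals $\theta_0$. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L_2(\pi)$. For vectors, matrices and tensors these include summation over all entries, and $|\cdot|$ is the Euclidean norm of the entries. The law of $(Z_0,Z_1)$ is $Q$, and a subscript $Q$ refers to $L_2(Q)$. Finally, $\cC$ is the algebra of smooth functions on $\rr^d$ whose derivatives of every order, including order zero, grow at most polynomially.

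\section{Assumptions}\label{assumptions}

The following conditions are in force throughout.

\begin{assump}\label{a1}
For every $\theta$, $\pi(\cdot;\theta)$ is a positive probability density with finite moments of all orders. The components of $\mu(\cdot;\theta)$ belong to $\cC$, and the eigenvalues of the symmetric matrix $\nabla\mu(x;\theta)$ are bounded above in $x$. We denote by $\kappa\ge0$ such an upper bound at $\theta=\theta_0$.
\end{assump}

\begin{assump}\label{a2}
The map $\theta\mapsto\pi(\cdot;\theta)$ is continuous in $L_1(\rr^d)$. The drift is differentiable in $\theta$, and $\sup_\theta|\dot\mu(\cdot;\theta)|$ grows at most polynomially. Moreover, $\dot\mu(\cdot;\theta_0)=\frac12\nabla s$ for a nonzero $s\in\cC$ with $\ip{s}{1}=0$.
\end{assump}

\section{Remarks on assumptions}\label{remarks}

\begin{rem}
The function $s$ plays the role of the score of the marginal density. One can take $\kappa=0$ exactly when $\pi$ is log-concave, which for $d=1$ means that the drift is nonincreasing. No spectral gap or mixing rate is assumed. A scalar equation with a known dispersion coefficient $\sigma$ is brought to the form \eqref{sde} by the map $x\mapsto\int_0^xdy/\sigma(y)$, provided this map is a smooth bijection of $\rr$. The assumptions then concern the transformed drift. \qed
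\end{rem}

\begin{rem}\label{standard}
We use some standard properties of \eqref{sde}, for which see \citet{bgl}. The process is reversible and $(Z_j)$ is ergodic. The measure $Q$ has a density $q(x,y)\pi(x)\pi(y)$, with $q$ continuous, positive and symmetric. For a vector field $V$ put $\delta V=\operatorname{div}V+2\mu\cdot V$, so that the generator is $L=\frac12\delta\nabla$. On $\cC$,
\begin{equation}\label{parts}
\ip{\nabla f}{V}=-\ip{f}{\delta V},\qquad L(fg)=fLg+gLf+\nabla f\cdot\nabla g.
\end{equation}
The transition semigroup is $P_t=e^{-tA}$, where $A$ is a nonnegative self-adjoint extension of $-L$ whose kernel consists of the constants.

The semigroup preserves $\cC$, with polynomial bounds that are locally uniform in $t$. Indeed, $\nabla\mu\le\kappa$ implies that the moments of the solution started at $x$ grow polynomially in $x$. Each derivative of this solution with respect to $x$ solves a linear differential equation with matrix $\nabla\mu(X_t)\le\kappa$, whose forcing term involves only derivatives of $\mu$ and lower derivatives of the solution. Gronwall's lemma and induction give the claim. In particular, $\cC$ is a core for $A$. \qed
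\end{rem}

\section{Information in the unordered sample}\label{unordered}

Define
\begin{equation}\label{defI}
S(Z_0,Z_1)=\ee\left[\int_0^\Delta\dot\mu(X_t)\cdot dW_t\,\middle|\,Z_0,Z_1\right],\qquad I=\|S\|_Q^2.
\end{equation}
These are the score and the Fisher information of one transition, see Lemma \ref{lan}. Using the spectral theorem, define also
\begin{equation}\label{defJ}
v=\tanh(\Delta A/2)s,\qquad J=\ip{s}{v}>0.
\end{equation}
Let $\cS_n$ be the $\sigma$-field generated by the symmetric functions of $Z_0,\dots,Z_n$, and let $\bar\pp_{n,\theta}$ be the law of the sample restricted to $\cS_n$.

\begin{thm}\label{thm_lan}
Let $V_n=n^{-1/2}\sum_{j=0}^nv(Z_j)$. Under $\theta_0$, $V_n$ converges in distribution to $\mathcal N(0,J)$, and for every real sequence $u_n\to u$,
\[
\log\frac{d\bar\pp_{n,\theta_0+u_n/\sqrt n}}{d\bar\pp_{n,\theta_0}}=uV_n-\frac{u^2}{2}J+o_\pp(1).
\]
\end{thm}

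\begin{rem}
By the convolution theorem of \citet{hajek}, the limit law of any symmetric estimator that is regular at $\theta_0$ is a convolution of $\mathcal N(0,1/J)$ with another distribution. The bound is attained at $\theta_0$ by $\theta_0+V_n/(J\sqrt n)$. For the usual one-step construction, which replaces $\theta_0$ by a preliminary estimator, see Chapter 6 in \citet{lecam}. Thus $J/I$ is the efficiency of the best regular estimator that ignores the order. \qed
\end{rem}

\section{Comparison with the Fisher information}\label{comparison}

\begin{thm}\label{thm_main}
For every $d\ge1$ and $\Delta>0$,
\[
J\le I\le\tfrac32(1+4\kappa\Delta)J.
\]
In particular, $J\ge\frac23I$ if $\pi(\cdot;\theta_0)$ is log-concave.
\end{thm}

The next result limits the possible improvements, already for $d=1$.

\begin{thm}\label{thm_sharp}
Let $d=1$.
\begin{enumerate}
\item[(i)] For every $\Delta>0$ there is a model satisfying Assumptions \ref{a1} and \ref{a2} with $\kappa=0$ and $I>1.247J$.
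\item[(ii)] There is an absolute constant $c>0$ such that for all $\kappa\ge0$ and $\Delta>0$ some model satisfying these assumptions has $I\ge c(1+\kappa\Delta)J$.
\end{enumerate}
\end{thm}

\begin{rem}
The model in (ii) is a double well in which $\theta$ changes the height of the barrier. Very few observations fall on the barrier, so that the unordered sample says little about its height. The ordered sample reveals how often the barrier is crossed. For $\kappa=0$ the two theorems place the worst efficiency between $2/3$ and $0.802$. We have not determined its exact value. \qed
\end{rem}

\begin{rem}
Both $I$ and $J$ are quadratic forms in $s$. For a multivariate parameter, Theorem \ref{thm_main} therefore holds as an inequality between matrices, with constants independent of the number of parameters. The gradient form of the drift is essential when $d\ge2$: a parameter that only rotates an isotropic Ornstein-Uhlenbeck process does not affect $\pi$ at all. \qed
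\end{rem}

\section{Choice of the weight function}\label{weight}

Let $d=1$. For a smooth, compactly supported weight $w\ge0$ put $v_w=\delta(\dot\mu\pi w)$ and
\begin{equation}\label{tau}
\tau^2(w)=\frac{\operatorname{Var}[v_w(Z_0)]+2\sum_{j\ge1}\operatorname{Cov}[v_w(Z_0),v_w(Z_j)]}{\left(2\int\dot\mu^2\pi^2w\,dx\right)^2}.
\end{equation}
Under the conditions of Section 5 in \citet{gs}, this is the asymptotic variance of the minimiser of \eqref{sm}. Making $v_w$ proportional to $v$ would give the variance $1/J$, but nothing guarantees that the corresponding weight is nonnegative. We therefore replace $\tanh x$ in \eqref{defJ} by $x/(1+x)$, which leads to a resolvent.

\begin{thm}\label{thm_w}
Suppose that $\dot\mu(\cdot;\theta_0)$ has no zeroes. Let $G=(1+\Delta A/2)^{-1}s$, so that
\[
G-\tfrac{\Delta}{4}(G''+2\mu G')=s.
\]
Let $\chi:\rr\to[0,1]$ be smooth, compactly supported and equal to one near zero. Then the weights $w_m(x)=\chi(x/m)G'(x)/(\dot\mu(x)\pi(x))$ are smooth, compactly supported and nonnegative, and for all large $m$,
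\[
\tau^2(w_m)\le\frac{1.06}{J}\le\frac{1.6\,(1+4\kappa\Delta)}{I}.
\]
\end{thm}

\begin{rem}
These weights depend on $\theta_0$, and we do not study their estimation. The theorem shows what the method can achieve: with $\kappa=0$ its efficiency is at least $5/8$ before any Newton-Raphson step.

Some condition on the zeroes of $\dot\mu$ is needed. Fix $\mu$ and $\Delta$, and let $s'$ be a smooth probability density supported in $[0,\varepsilon]$. As $\varepsilon\to0$, $s$ tends to a centred step function, so that $J$ has a positive limit. On the other hand, every $v_w$ vanishes outside $[0,\varepsilon]$. Formula \eqref{tau2} below and the Cauchy-Schwarz inequality then give $\tau^2(w)\ge\|s1_{[0,\varepsilon]}\|^{-2}\to\infty$. \qed
\end{rem}

\section{Proofs}\label{proofs}

For $F\in L_2(Q)$ write $R_n(F)=n^{-1/2}\sum_{j=1}^nF(Z_{j-1},Z_j)$. Let $\cH$ be the closed subspace of symmetric $F\in L_2(Q)$ with $\ee[F(Z_0,Z_1)|Z_0]=0$. By reversibility such $F$ also satisfy $\ee[F(Z_0,Z_1)|Z_1]=0$. Put
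\begin{equation}\label{defD}
S^\circ(x,y)=\tfrac12(s+v)(y)-\tfrac12(s-v)(x),\qquad D=S-S^\circ.
\end{equation}
Lemma \ref{decomp} shows that $D\in\cH$ and $I=J+\|D\|_Q^2$. To prove Theorem \ref{thm_lan} we show that shuffling erases the component $D$ of the score. To prove Theorem \ref{thm_main} we bound its norm.

\begin{proof}[Proof of Theorem \ref{thm_lan}]
Telescoping gives $R_n(S^\circ)=V_n+o_\pp(1)$. By Lemma \ref{decomp} and the central limit theorem for stationary ergodic martingale differences, $V_n$ is asymptotically $\mathcal N(0,J)$.

Let $\Lambda_n$ be the likelihood ratio of the ordered sample. By Lemma \ref{lan},
\[
\Lambda_n=\exp\{uV_n+uR_n(D)-u^2I/2+o_\pp(1)\}.
\]
This nonnegative sequence has mean one and converges in distribution to a variable with mean one. Hence it is uniformly integrable. The likelihood ratio of the unordered sample is $\bar\Lambda_n=\ee[\Lambda_n|\cS_n]$.

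Put $\ell(z)=\exp(uz-u^2J/2)$, fix $C>0$, and let
\[
Y_n=\operatorname{sgn}(\bar\Lambda_n-\ell(V_n))1_{\{|V_n|\le C\}}.
\]
Since $Y_n$ is $\cS_n$-measurable,
\begin{equation}\label{l1}
\ee\left[|\bar\Lambda_n-\ell(V_n)|1_{\{|V_n|\le C\}}\right]=\ee[\Lambda_nY_n]-\ee[\ell(V_n)Y_n].
\end{equation}
Every subsequence has a further subsequence along which $(V_n,Y_n,R_n(D))$ converges in distribution, to $(V,Y,R)$ say. By Lemma \ref{stein}, $R$ is $\mathcal N(0,I-J)$ and independent of $(V,Y)$. Both expectations on the right-hand side of \eqref{l1} thus tend to $\ee[\ell(V)Y]$. As $C$ is arbitrary, $\bar\Lambda_n-\ell(V_n)=o_\pp(1)$. Tightness of $V_n$ allows us to take logarithms.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
The lower bound is contained in Lemma \ref{decomp}. Passing to $X_{\Delta t}/\sqrt\Delta$ leaves $I$ and $J$ unchanged and replaces $(\Delta,\kappa)$ by $(1,\kappa\Delta)$. We may therefore start with $\Delta=1$.

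Let $F(x,y)=\sum_lf_l(x)g_l(y)$ be a finite sum with $f_l,g_l\in\cC$. Such functions are dense in $L_2(Q)$. For $t\in[0,1]$ put
\begin{equation}\label{phiM}
\phi_t=\sum_lP_tf_l\,P_{1-t}g_l,\qquad M_t=\sum_l\nabla P_tf_l\,(\nabla P_{1-t}g_l)^\top,
\end{equation}
and $m_t=(A^2-\partial_t^2)\phi_t$. By the Markov property and reversibility, $\phi_t(X_t)=\ee[F(X_0,X_1)|X_t]$. Formula \eqref{Dformula} therefore gives
\[
2\ip{D}{F}_Q=\int_0^1\ip{As}{\phi_t}dt-\ip{v}{\phi_0+\phi_1}.
\]
Define
\[
k_t(\lambda)=1-\frac{\cosh(\lambda(t-1/2))}{\cosh(\lambda/2)},\qquad h_t=A^{-1}k_t(A)s.
\]
The function $k_t(\lambda)/\lambda$ is bounded, and $s$ lies in the domain of every power of $A$. By direct differentiation,
\[
(A^2-\partial_t^2)h_t=As,\qquad h_0=h_1=0,\qquad \partial_th_t|_{t=0}=v=-\partial_th_t|_{t=1}.
\]
Two integrations by parts in $t$ now yield
\begin{equation}\label{duality}
2\ip{D}{F}_Q=\int_0^1\ip{h_t}{m_t}dt.
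\end{equation}

Let $a$ and $\Psi$ be the functions from Lemma \ref{scalar}. Split $h_t=h_t^{(1)}+h_t^{(2)}$, where $h_t^{(2)}=t(1-t)a(A/2)s$. Apply \eqref{bound1} to the first part and \eqref{bound2} to the second. The Cauchy-Schwarz inequality and Lemma \ref{energy} give
\[
\ip{D}{F}_Q^2\le e^{2\kappa}\|F\|_Q^2\int_0^1\left\{2\ip{h_t^{(1)}}{(A^2+\kappa A)h_t^{(1)}}+\frac{2\ip{h_t^{(2)}}{Ah_t^{(2)}}}{t(1-t)}\right\}dt.
\]
With $z_t=\lambda t(1-t)$ and $a=a(\lambda/2)$, the integral is a quadratic form in $s$ with spectral multiplier
\begin{align*}
2\int_0^1\left\{\left(1+\frac\kappa\lambda\right)(k_t-az_t)^2+a^2z_t\right\}dt
&\le\left(1+\frac\kappa\lambda\right)\Psi(\lambda/2)\\
&\le\left(\frac12+\frac\kappa4\right)\tanh(\lambda/2).
\end{align*}
Here we substituted $y=|2t-1|$ and used Lemma \ref{scalar}. Taking the supremum over $F$, we obtain
\[
I\le\left\{1+e^{2\kappa}\left(\tfrac12+\tfrac\kappa4\right)\right\}J.
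\]
The factor in braces is convex in $\kappa\ge0$. It equals $3/2$ at zero and is smaller than $3$ at $1/2$. Returning to general $\Delta$, which we now display as a subscript, we conclude that
\begin{equation}\label{small}
I_\Delta\le(\tfrac32+3\kappa\Delta)J_\Delta\qquad\text{if }\kappa\Delta\le\tfrac12.
\end{equation}

If $\kappa\Delta>1/2$, let $p=\lceil2\kappa\Delta\rceil$. Condition the stochastic integral in \eqref{defI} first on $X_0,X_{\Delta/p},\dots,X_\Delta$. By the Markov property the result is a sum of $p$ martingale differences, each of variance $I_{\Delta/p}$. Hence $I_\Delta\le pI_{\Delta/p}$. Moreover, $J_{\Delta/p}\le J_\Delta$ by \eqref{defJ}. Thus \eqref{small} gives
\[
I_\Delta\le(\tfrac32p+3\kappa\Delta)J_\Delta\le(\tfrac32+6\kappa\Delta)J_\Delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_sharp}]
(i) By scaling take $\Delta=1$. Let $\mu(x)=-\vartheta x$ with $\vartheta=6/m$, and let $s$ be the Hermite polynomial of degree $m$ for $\pi$, with $\|s\|=1$. Then $As=6s$ and $J=\tanh3$. The two terms in \eqref{ito} are antisymmetric and symmetric, respectively, and hence orthogonal. Therefore
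\[
I=\tfrac12(1-e^{-6})+9\int_0^1\!\!\int_0^1\ee[s(X_r)s(X'_t)]\,dr\,dt,
\]
where $X'$ is a conditionally independent copy of $X$ given $(X_0,X_1)$. The pair $(X_r,X_t')$ is Gaussian. For $r\le t$ its correlation is
\[
\varrho=e^{-\vartheta(t-r)}-\frac{2\sinh(\vartheta r)\sinh(\vartheta(1-t))}{\sinh\vartheta}=1-\vartheta(r+t-2rt)+O(\vartheta^2),
\]
and $\ee[s(X_r)s(X'_t)]=\varrho^m$ by Mehler's formula. Note that $2(r+t-2rt)=1-(2r-1)(2t-1)$. By dominated convergence, as $m\to\infty$,
\[
\frac IJ\to\frac{e^{-3}}{\tanh3}\left(\sinh3+3\int_0^3\frac{\sinh y}{y}dy\right)=1.2477\ldots
\]
Fix $m$ with $I/J>1.247$. The nonnegative quadratic forms $I$ and $J$ are bounded by $\|s'\|^2/4$ and $\|s\|^2$. The strict inequality thus persists when $s$ is replaced by $\psi-\ip{\psi}{1}$ for a suitable smooth, compactly supported $\psi$. The model $\mu(x;\theta)=-\vartheta x+\theta\psi'(x)/2$, with $\theta_0=0$, has the required properties.

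(ii) By scaling and the inequality $I\ge J$, it suffices to treat $\kappa=3/2$ and $\Delta\to\infty$. Put $\lambda=1/\Delta$ and
\[
\mu(x)=\frac{3x}{2(1+x^2)}-\lambda x(1+x^2),\qquad\pi(x)=c_\lambda(1+x^2)^{3/2}e^{-\lambda(x^2+x^4/2)}.
\]
Then $\mu'\le3/2$, and the substitution $x=\lambda^{-1/4}y$ shows that $c_\lambda/\lambda\to1$. Fix a nonzero, smooth, compactly supported $\psi\ge0$, and consider the drifts $\mu+\theta\psi'/2$ with $\theta_0=0$. We have $J\le\|\psi\|^2=O(\lambda)$.

The function $\eta(x)=x/\sqrt{1+x^2}$ satisfies $L\eta=-\lambda\eta$, so that
\[
\eta(X_\Delta)=e^{-1}\eta(X_0)+\int_0^\Delta e^{-\lambda(\Delta-t)}\eta'(X_t)dW_t.
\]
By the It\^o isometry and reversibility,
\[
\ee[S(Z_0,Z_1)\eta(Z_0)\eta(Z_1)]=\frac{\Delta}{2e}\int\psi'\eta\eta'\pi\,dx\to-\frac1{2e}\int\psi\eta'\,dx\ne0.
\]
Since $|\eta|\le1$, $I$ stays bounded away from zero. Hence $I/J$ is at least of order $\Delta$.
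\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_w}]
The function $v_w$ is centred. The spectral theorem and \eqref{parts} turn \eqref{tau} into
\begin{equation}\label{tau2}
\tau^2(w)=\frac{\ip{v_w}{\coth(\Delta A/2)v_w}}{\ip{s}{v_w}^2},
\end{equation}
where the numerator is understood as a quadratic form. Assume $\dot\mu>0$, the other case being symmetric. Then $s$ is increasing. So is $P_ts$, because solutions of \eqref{sde} driven by the same $W$ do not cross. Hence $G=\int_0^\infty e^{-t}P_{\Delta t/2}s\,dt$ is nondecreasing. It is smooth by its differential equation, and the first assertion follows.

Write $\chi_m=\chi(\cdot/m)$. Since $G$ lies in the domain of $A$, both $G'$ and $AG$ belong to $L_2(\pi)$. Therefore
\[
r_m:=v_{w_m}+2AG=2(1-\chi_m)AG+\chi_m'G'\to0\quad\text{in }L_2(\pi).
\]
For $h\in\cC$ we also have
\[
|\ip{r_m}{h}|=|\ip{(1-\chi_m)G'}{h'}|\le\sqrt2\,\|(1-\chi_m)G'\|\,\|A^{1/2}h\|,
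\]
so that $\|A^{-1/2}r_m\|\to0$. As $\coth x\le1+1/x$, we may replace $v_{w_m}$ by $-2AG$ when taking the limit in \eqref{tau2}.

Let $\nu$ be the spectral measure of $\Delta A/2$ at $s$, multiplied by $J^{-1}\tanh x$. This is a probability measure, and
\[
J\tau^2(w_m)\to\frac{\int\beta^2d\nu}{(\int\beta\,d\nu)^2},\qquad\beta(x)=\frac{x\coth x}{1+x}\le1.
\]
From $\sinh x\le xe^{x^2/6}$ we get
\[
x^2\coth^2x=x^2+(x/\sinh x)^2\ge1+\tfrac23x^2\ge\tfrac25(1+x)^2.
\]
Thus $\beta\ge\beta_0=\sqrt{2/5}$, and so $\beta^2\le(1+\beta_0)\beta-\beta_0$. Maximising over the value of $\int\beta\,d\nu$ gives Kantorovich's bound $(1+\beta_0)^2/(4\beta_0)<1.06$ for the limit. An application of Theorem \ref{thm_main} completes the proof.
\end{proof}

\appendix
\section{}\label{appendix}

Lemmas \ref{lan}--\ref{stein} concern the two likelihoods. Lemmas \ref{second}--\ref{scalar} supply the estimates for Theorem \ref{thm_main}. The first lemma is standard, and we check only that our assumptions suffice for it.

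\begin{lemma}\label{lan}
If $u_n\to u$, the likelihood ratio $\Lambda_n$ of $(Z_0,\dots,Z_n)$ for $\theta_0+u_n/\sqrt n$ against $\theta_0$ satisfies $\log\Lambda_n=uR_n(S)-u^2I/2+o_\pp(1)$. Moreover, $R_n(S)$ is asymptotically $\mathcal N(0,I)$.
\end{lemma}

\begin{proof}
Let $b_\varepsilon=\mu(\cdot;\theta_0+\varepsilon)-\mu$ and start both diffusions from $\pi$. Neither explodes, so their laws on $[0,t]$ are equivalent, with Girsanov density $\mathcal E_t$. By It\^o's formula and localisation,
\[
\ee(\sqrt{\mathcal E_\Delta}-1)^2=\frac14\int_0^\Delta\ee\left[\sqrt{\mathcal E_t}\,|b_\varepsilon(X_t)|^2\right]dt.
\]
As $\varepsilon\to0$, we have $b_\varepsilon/\varepsilon\to\dot\mu$ in $L_4(\pi)$ and $\sqrt{\mathcal E_t}\to1$ in $L_2$. Thus $(\sqrt{\mathcal E_\Delta}-1)/\varepsilon$ tends to $\frac12\int_0^\Delta\dot\mu\cdot dW$ in probability, with convergence of second moments, and hence in $L_2$.

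Differentiability in quadratic mean passes to any statistic, the new score being the conditional expectation of the old one; see Appendix A.5 in \citet{bkrw}. Consequently the ratio $\rho_\varepsilon$ of the transition densities satisfies $(\sqrt{\rho_\varepsilon}-1)/\varepsilon\to S/2$ in $L_2(Q)$. For a stationary ergodic Markov chain this implies the asserted expansion and limit law for the product of the transition ratios, see Chapter 2 in \citet{roussas}. The ratio of the initial densities tends to one in probability by Assumption \ref{a2}.
\end{proof}

\begin{lemma}\label{decomp}
We have $\ee[S^\circ(Z_0,Z_1)|Z_0]=0$, $\|S^\circ\|_Q^2=J$, $D\in\cH$ and $I=J+\|D\|_Q^2$. Furthermore,
\begin{equation}\label{Dformula}
2D(Z_0,Z_1)=\ee\left[\int_0^\Delta As(X_t)dt\,\middle|\,Z_0,Z_1\right]-v(Z_0)-v(Z_1).
\end{equation}
\end{lemma}

\begin{proof}
The identity $e^{-2x}(1+\tanh x)=1-\tanh x$ gives $P_\Delta(s+v)=s-v$. This proves the first assertion and shows that $4\|S^\circ\|_Q^2=\|s+v\|^2-\|s-v\|^2=4J$. By It\^o's formula,
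\begin{equation}\label{ito}
S(Z_0,Z_1)=\frac{s(Z_1)-s(Z_0)}2+\frac12\ee\left[\int_0^\Delta As(X_t)dt\,\middle|\,Z_0,Z_1\right],
\end{equation}
which gives \eqref{Dformula}. By reversibility the conditional expectation is symmetric in $(Z_0,Z_1)$, and so is $D$. Both $S$ and $S^\circ$ have conditional mean zero given $Z_0$, whence $D\in\cH$. In particular $D$ is orthogonal to functions of a single coordinate, and thus to $S^\circ$.
\end{proof}

The next lemma uses the method of antisymmetric functions of \citet{stein}. The underlying transformation is the reversal of a stretch of the sample, which the unordered sample cannot detect.

\begin{lemma}\label{stein}
Let $F\in\cH$, and let $Y_n$ be complex $\cS_n$-measurable variables with $|Y_n|\le1$. Then for every $\xi\in\rr$,
\[
\ee[e^{\ii\xi R_n(F)}Y_n]-e^{-\xi^2\|F\|_Q^2/2}\,\ee[Y_n]\to0.
\]
\end{lemma}

\begin{proof}
Fix a continuous, compactly supported $\gamma$ with $\ip\gamma1=1$. For continuous, compactly supported $\alpha$ with $\ip\alpha1=0$, let $G_\alpha(x,y)=\alpha(x)\alpha(y)/q(x,y)$. Then $G_\alpha\in\cH$.

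We claim that these functions span a dense subspace of $\cH$. Suppose that $F\in\cH$ is orthogonal to all of them. By polarisation,
\[
\iint F(x,y)\alpha(x)\alpha_1(y)\pi(x)\pi(y)\,dx\,dy=0
\]
for any two such functions $\alpha,\alpha_1$. Taking both of the form $\varphi-\ip\varphi1\gamma$ shows that $F(x,y)=f(x)+f(y)$ almost everywhere, for some measurable $f$. Since $F\in\cH$,
\[
\ee[(f(Z_0)+f(Z_1))(\arctan f(Z_0)+\arctan f(Z_1))]=0.
\]
The integrand is positive wherever $F\ne0$. So $F=0$, and the claim follows. Because $\ee R_n(F)^2=\|F\|_Q^2$ on $\cH$, we may now assume that $F$ is a finite linear combination of functions $G_\alpha$.

Fix $\alpha$, put $\omega(x,y)=\alpha(x)\gamma(y)-\gamma(x)\alpha(y)$, and define
\begin{align*}
H(x,y,x',y')&=\frac{\omega(x,y')\omega(y,x')}{q(x,y)q(x',y')},\\
\Xi(x,y,x',y')&=F(x,x')+F(y,y')-F(x,y)-F(x',y').
\end{align*}
Both functions are bounded, continuous and invariant under the exchange of $(x,y)$ and $(x',y')$. Let $H_{jl}$ and $\Xi_{jl}$ be their values at $(Z_{j-1},Z_j,Z_{l-1},Z_l)$, and write $\zeta_n=e^{\ii\xi R_n(F)}Y_n$.

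The sample has density $\prod_kq(z_{k-1},z_k)$ with respect to $\pi^{\otimes(n+1)}$. For $1\le j<l\le n$, consider the change of variables that reverses $(z_j,\dots,z_{l-1})$. It preserves the product measure and $Y_n$. Since $q$ and $F$ are symmetric, it changes the sign of $H_{jl}\prod_kq(z_{k-1},z_k)$ and adds $\Xi_{jl}/\sqrt n$ to $R_n(F)$. This includes the case $l=j+1$, in which $H_{jl}=\Xi_{jl}=0$. Hence $\ee[H_{jl}\zeta_n(1+e^{\ii\xi\Xi_{jl}/\sqrt n})]=0$. Expanding the exponential and summing, we get
\begin{equation}\label{swap}
\ee\Big[\zeta_n\,n^{-3/2}\sum_{j<l}H_{jl}\Big]=-\frac{\ii\xi}{2}\,\ee\Big[\zeta_n\,n^{-2}\sum_{j<l}H_{jl}\Xi_{jl}\Big]+O(\xi^2n^{-1/2}).
\end{equation}

Write $\Sigma_{\varphi\psi}=\sum_j\varphi(Z_{j-1})\psi(Z_j)/q(Z_{j-1},Z_j)$. Multiplying out the numerator of $H$ gives
\[
\sum_{j<l}H_{jl}=\Sigma_{\alpha\alpha}\Sigma_{\gamma\gamma}-\tfrac12\Sigma_{\alpha\gamma}^2-\tfrac12\Sigma_{\gamma\alpha}^2+O(n).
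\]
The terms of $\Sigma_{\gamma\alpha}$ are bounded martingale differences, and so are those of $\Sigma_{\alpha\gamma}$ in reversed time. Both squares thus have expectation $O(n)$. By the ergodic theorem $\Sigma_{\gamma\gamma}/n\to1$ in $L_2$. It follows that $n^{-3/2}\sum_{j<l}H_{jl}-R_n(G_\alpha)\to0$ in $L_1$.

The empirical measure of the pairs $(Z_{j-1},Z_j)$ converges weakly to $Q$ almost surely. Hence, almost surely and boundedly,
\[
n^{-2}\sum_{j<l}H_{jl}\Xi_{jl}\to\frac12\iint H\Xi\,dQ\,dQ=-2\ip{G_\alpha}{F}_Q.
\]
To verify the equality, integrate against $\omega(x,y')\omega(y,x')\pi^{\otimes4}$. Each of $F(x,y)$ and $F(x',y')$ gives $\ip{G_\alpha}F_Q$. Exchanging $y$ and $x'$ shows that each of $F(x,x')$ and $F(y,y')$ gives its negative.

Thus \eqref{swap} becomes $\ee[R_n(G_\alpha)\zeta_n]=\ii\xi\ip{G_\alpha}F_Q\,\ee\zeta_n+o(1)$, locally uniformly in $\xi$. By linearity we may replace $G_\alpha$ by $F$. This gives
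\[
\partial_\xi\ee\zeta_n=-\xi\|F\|_Q^2\,\ee\zeta_n+o(1),
\]
and the lemma follows on solving this differential equation.
\end{proof}

In the next two lemmas $\Delta=1$, and $F$, $\phi_t$, $M_t$ and $m_t$ are as in \eqref{phiM}. Let $B=(2\kappa\,\mathrm{Id}-2\nabla\mu)^{1/2}$, and let $\delta$ act on a matrix column by column. We need two forms of Bochner's formula from the Bakry-\'Emery calculus, see \citet{bgl}. First, if $(\pm\partial_t+L)f=0$, then $(\pm\partial_t+L)\nabla f=-(\nabla\mu)\nabla f$. Therefore
\begin{equation}\label{boch1}
(\pm\partial_t+L+2\kappa)|\nabla f|^2=|\nabla^2f|^2+|B\nabla f|^2.
\end{equation}
Second, \eqref{parts} and the relation $\partial_j\delta V=\delta\partial_jV+2\partial_j\mu\cdot V$ give, for $V$ with components in $\cC$,
\begin{equation}\label{boch2}
\|\delta V\|^2=\sum_{i,j}\ip{\partial_iV_j}{\partial_jV_i}-2\ip{V}{(\nabla\mu)V}\le\|\nabla V\|^2+\|BV\|^2.
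\end{equation}
The identity \eqref{wave} below is a bilinear version of the second order equation for entropic interpolations, for which see \citet{conforti}.

\begin{lemma}\label{second}
For every $h$ in the domain of $A$,
\begin{align}
|\ip h{m_t}|&\le2\left(\|Ah\|^2+\kappa\ip h{Ah}\right)^{1/2}\|M_t\|,\label{bound1}\\
|\ip h{m_t}|&\le\left(2\ip h{Ah}\right)^{1/2}\|\delta M_t\|.\label{bound2}
\end{align}
\end{lemma}

\begin{proof}
Since $\cC$ is a core, we may take $h\in\cC$. We first show that
\begin{equation}\label{wave}
\ip h{m_t}=\ip{\nabla^2h}{M_t}.
\end{equation}
By linearity it suffices to consider $\phi_t=fg$ with $\partial_tf=Lf$ and $\partial_tg=-Lg$. The product rule in \eqref{parts} gives
\[
m_t=4Lf\,Lg+\nabla Lf\cdot\nabla g+\nabla f\cdot\nabla Lg+L(\nabla f\cdot\nabla g).
\]
On the other hand,
\[
2\nabla f^\top(\nabla^2h)\nabla g=\nabla f\cdot\nabla(\nabla h\cdot\nabla g)+\nabla g\cdot\nabla(\nabla h\cdot\nabla f)-\nabla h\cdot\nabla(\nabla f\cdot\nabla g).
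\]
Integration by parts yields
\[
\ip{\nabla^2h}{M_t}=\ip h{\delta(Lf\,\nabla g)+\delta(Lg\,\nabla f)+L(\nabla f\cdot\nabla g)}.
\]
Since $\delta(Lf\,\nabla g)=\nabla Lf\cdot\nabla g+2Lf\,Lg$, this proves \eqref{wave}.

Now $\|\nabla h\|^2=2\ip h{Ah}$, and the equality in \eqref{boch2} with $V=\nabla h$ gives $\|\nabla^2h\|^2\le4\|Ah\|^2+4\kappa\ip h{Ah}$. This implies \eqref{bound1}. For \eqref{bound2}, use $\ip{\nabla^2h}{M_t}=-\ip{\nabla h}{\delta M_t}$.
\end{proof}

\begin{lemma}\label{energy}
We have
\[
\int_0^1\left\{\frac12\|M_t\|^2+\frac{t(1-t)}4\|\delta M_t\|^2\right\}dt\le e^{2\kappa}\|F\|_Q^2.
\]
\end{lemma}

\begin{proof}
For $0\le r\le t\le1$ let
\[
U_{r,t}(x,y)=\sum_lP_rf_l(x)P_{1-t}g_l(y),\qquad N=(\partial_{x_i}\partial_{y_j}U)_{i,j}.
\]
Then $(-\partial_r+L_x)U=(\partial_t+L_y)U=0$ and $M_t(x)=N_{t,t}(x,x)$. For a function $\Phi_{r,t}(x,y)$ write $[\Phi](r,t)=\ee\,\Phi_{r,t}(X_r,X_t)$. All $\Phi$ used below are finite sums of products of a function of $x$ and a function of $y$, both in $\cC$. Since $\ee[f(X_r)g(X_t)]=\ip f{P_{t-r}g}$, we have
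\[
\partial_t[\Phi]=[(\partial_t+L_y)\Phi],\qquad-\partial_r[\Phi]=[(-\partial_r+L_x)\Phi].
\]
In particular, $\partial_t[U^2]=[|\nabla_yU|^2]$ and $-\partial_r[|\nabla_yU|^2]=[|N|^2]$. Dropping nonnegative boundary terms, we find
\begin{equation}\label{triangle}
\|F\|_Q^2=[U^2](0,1)\ge\int_0^1[|\nabla_yU|^2](0,t)\,dt\ge\iint_{r<t}[|N|^2]\,dr\,dt.
\end{equation}

Put $b(r,t)=e^{2\kappa(t-r)}[|N|^2]$. Formula \eqref{boch1}, used in each of the two variables, gives
\begin{align*}
c_1:=-\partial_rb&=e^{2\kappa(t-r)}\left[|\nabla_xN|^2+|B(x)N|^2\right],\\
c_2:=\partial_tb&=e^{2\kappa(t-r)}\left[|\nabla_yN|^2+|NB(y)|^2\right].
\end{align*}
The function inside the last bracket is $\sum_f|\nabla_xf|^2$, where $f$ runs over the entries of $\nabla_y^2U$ and $B(y)\nabla_yU$. Each such $f$ solves $(-\partial_r+L_x)f=0$. A further application of \eqref{boch1} thus shows that $-\partial_rc_2\ge0$. Symmetrically, $\partial_tc_1\ge0$. Therefore
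\[
b(r,t)\ge b(r,r)+\int_r^tc_2(\tau,\tau)d\tau,\qquad b(r,t)\ge b(t,t)+\int_r^tc_1(\tau,\tau)d\tau.
\]

On the diagonal, $b(\tau,\tau)=\|M_\tau\|^2$ and $\nabla M_\tau=\nabla_xN+\nabla_yN$. By \eqref{boch2},
\[
\|\delta M_\tau\|^2\le\|\nabla M_\tau\|^2+\|BM_\tau\|^2\le2(c_1+c_2)(\tau,\tau).
\]
Averaging the two lower bounds on $b$, we obtain
\[
b(r,t)\ge\frac{\|M_r\|^2+\|M_t\|^2}{2}+\frac14\int_r^t\|\delta M_\tau\|^2d\tau.
\]
Integrate this inequality over $0\le r<t\le1$ and use \eqref{triangle}.
\end{proof}

\begin{lemma}\label{scalar}
Let $a(x)=0$ for $0\le x\le1.45$ and $a(x)=3/(x+5)$ for $x>1.45$. With $k=1-\cosh(xy)/\cosh x$ and $z=x(1-y^2)/2$, we have for all $x>0$
\[
\Psi(x):=2\int_0^1\left\{(k-a(x)z)^2+a(x)^2z\right\}dy\le\tfrac12\min(1,x)\tanh x.
\]
\end{lemma}

\begin{proof}
Write $T=\tanh x$. Then $0\le k\le T\tanh(x/2)$ and $\int k\,dy=1-T/x$. For $x\le1$ this gives $\Psi\le2T(x/2)^2\le xT/2$. For $1\le x\le1.45$ it gives $\Psi\le2T\tanh(x/2)(1-T/x)$. The product $\tanh(x/2)(1-T/x)$ is increasing and is below $0.24$ at $x=1.45$. Hence $\Psi\le T/2$ in this range.

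Let $x>1.45$. Elementary integration gives
\begin{gather*}
\int_0^1 k^2dy=\frac32-\frac{T^2}2-\frac{3T}{2x},\qquad\int_0^1 kz\,dy=\frac x3-\frac1x+\frac T{x^2},\\
\int_0^1(z^2+z)dy=\frac{2x^2}{15}+\frac x3.
\end{gather*}
Consequently,
\[
\frac T4-\frac\Psi2=\frac{T^2}2+\frac T4-\frac7{10}+\frac{3T}{2x}-\frac{x+20}{(x+5)^2}-\frac{6(x-T)}{x^2(x+5)}.
\]
Multiply by $20x^2(x+5)^2$, and use $T^2\ge1-2(1-T)$ and $1-T\le2e^{-2x}$. The result is at least $p_1(x)-2e^{-2x}p_2(x)$, where
\begin{align*}
p_1(x)&=x^4+20x^3-195x^2+270x+600,\\
p_2(x)&=25x^4+280x^3+925x^2+870x+600.
\end{align*}
The function $e^{-2x}p_2(x)$ decreases, because
\[
2p_2-p_2'=50x^4+460x^3+1010x^2-110x+330>0.
\]
The polynomial $p_1$ decreases on $[1,4]$, because $p_1'$ is convex there and negative at both endpoints. For $t\ge0$,
\[
p_1(4+t)=96-74t+141t^2+36t^3+t^4>86.
\]
Evaluation at the endpoints now gives the following bounds.
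\[
\begin{array}{c|ccccc}
x\in&[1.45,2]&[2,2.5]&[2.5,3]&[3,3.5]&[3.5,\infty)\\\hline
p_1(x)\ge&536&407&276&163&86\\
2e^{-2x}p_2(x)\le&526&319&188&105&57
\end{array}
\]
Thus $\Psi\le T/2$ for $x>1.45$ as well.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bakry et~al.(2014)]{bgl}
D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[Bickel et~al.(1993)]{bkrw}
P.~J. Bickel, C.~A.~J. Klaassen, Y.~Ritov and J.~A. Wellner. \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press, 1993.

\bibitem[Conforti(2019)]{conforti}
G.~Conforti. A second order equation for Schr\"odinger bridges with applications to the hot gas experiment and entropic transportation cost. \emph{Probab. Theory Related Fields}, 174:1--47, 2019.

\bibitem[Conley et~al.(1997)]{chls}
T.~G. Conley, L.~P. Hansen, E.~G.~J. Luttmer and J.~A. Scheinkman. Short-term interest rates as subordinated diffusions. \emph{Rev. Financ. Stud.}, 10:525--577, 1997.

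\bibitem[Gugushvili and Spreij(2012)]{gs}
S.~Gugushvili and P.~Spreij. Parametric inference for stochastic differential equations: a smooth and match approach. \emph{ALEA Lat. Am. J. Probab. Math. Stat.}, 9:609--635, 2012. arXiv:1111.1120.

\bibitem[H\'ajek(1970)]{hajek}
J.~H\'ajek. A characterization of limiting distributions of regular estimates. \emph{Z. Wahrsch. Verw. Gebiete}, 14:323--330, 1970.

\bibitem[Hansen and Scheinkman(1995)]{hs}
L.~P. Hansen and J.~A. Scheinkman. Back to the future: generating moment implications for continuous-time Markov processes. \emph{Econometrica}, 63:767--804, 1995.

\bibitem[Jacobsen(2001)]{jacobsen}
M.~Jacobsen. Discretely observed diffusions: classes of estimating functions and small $\Delta$-optimality. \emph{Scand. J. Statist.}, 28:123--149, 2001.

\bibitem[Kessler(2000)]{kessler}
M.~Kessler. Simple and explicit estimating functions for a discretely observed diffusion process. \emph{Scand. J. Statist.}, 27:65--82, 2000.

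\bibitem[Kessler et~al.(2001)]{ksw}
M.~Kessler, A.~Schick and W.~Wefelmeyer. The information in the marginal law of a Markov chain. \emph{Bernoulli}, 7:243--266, 2001.

\bibitem[Le~Cam and Yang(2000)]{lecam}
L.~Le~Cam and G.~L. Yang. \emph{Asymptotics in Statistics: Some Basic Concepts}. Second edition, Springer, 2000.

\bibitem[Roussas(1972)]{roussas}
G.~G. Roussas. \emph{Contiguity of Probability Measures: Some Applications in Statistics}. Cambridge University Press, 1972.

\bibitem[Stein(1986)]{stein}
C.~Stein. \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics, 1986.

\bibitem[Sukeda and Sei(2026)]{sei}
I.~Sukeda and T.~Sei. Minimum information Markov model. arXiv:2601.06900, 2026.

\end{thebibliography}

\end{document}
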